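\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Kalman duality with impulses for linear non-causal differential-algebraic equations under amplitude bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the Generalized Kalman Duality principle for linear differential-algebraic equations (DAEs) from energy bounds on the uncertain input to convex amplitude bounds, alone or combined with integral ones. The noise has zero mean and bounded mean energy. Under amplitude bounds the known form of the principle fails: the minimax error can be finite although the adjoint DAE has no solution. We prove an exact duality, valid against all nonlinear estimates, in which the adjoint DAE is driven by impulses. The leading matrix is constant and may be rectangular, and the other coefficients are bounded and measurable. The bounds must admit a ball around zero, and the input must enter every algebraic equation uniformly in time; for stationary DAEs a reduction removes the last condition. For a fixed compact bound and a continuous input matrix, it suffices to read the usual adjoint DAE in measures, provided the state matrix is H\"older continuous with exponent $1/2$. This exponent is sharp.
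\end{abstract}

\section{Introduction}
Models of electrical networks, constrained mechanisms and chemical plants usually combine differential equations with algebraic ones. We consider the observed system
\begin{equation}\label{eq:dae}
\begin{split}
&(Fx)_t=C(t)x+B(t)f,\qquad Fx(t_0)=0,\\
&y=H(t)x+\eta,\qquad t\in[t_0,T].
\end{split}
\end{equation}
The matrix $F$ may be rectangular, so an input $f$ may produce many solutions or none. Such a DAE is called non-causal. The problem is to estimate $\ip{\ell}{Fx(T)}$ from $y$, knowing only that $f$ lies in a set $G$ and that the random noise $\eta$ has zero mean and bounded mean energy. Earlier work falls into two groups according to the shape of $G$.

\medskip\noindent{\bf 1.1 Energy bounds.}
Let $B=I$ and let $G$ be an ellipsoid in $\LL_2$. The case $F=I$ goes back to Nakonechnyi \cite{Nak}. For general $F$ and continuous $C,H$, Zhuk \cite[Theorem 1]{Zhuk} proved the Generalized Kalman Duality principle: some linear estimate has finite worst-case error iff the adjoint DAE
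\begin{equation}\label{eq:adj0}
(F'z)_t=-C'z+H'u,\qquad F'z(T)=F'\ell
\end{equation}
has a square-integrable solution $(z,u)$. The best linear estimate then solves a quadratic control problem for \eqref{eq:adj0}. The principle was extended to uncertain initial states in \cite{Zhuk10b}, to non-ellipsoidal sets in \cite{Zhuk13}, and to stationary systems on an infinite horizon in \cite{ZP13,ZP16}. To our knowledge, the adjoint variable is a square-integrable function in all these versions.

\medskip\noindent{\bf 1.2 Amplitude bounds.}
A bound $f(t)\in\Gamma(t)$ imposed at each time is the other classical description of uncertainty. For ordinary differential equations see \cite{KV,Mat}, and for a duality in discrete time see \cite{Good}. If the sets $\Gamma(t)$ are bounded, then $G$ has no interior point in $\LL_2$, whereas the proof in \cite{Zhuk} uses one. The conclusion fails too. In Subsection~\ref{s:ex} we give a DAE with continuous coefficients whose minimax error equals $6$, although \eqref{eq:adj0} has no integrable solution.

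The reason is that an amplitude bound turns the algebraic equations into state constraints. It is well known that state constraints produce measures in the adjoint equation. Rockafellar \cite{R71,R72} and Pennanen and Perkki\"o \cite{PP} developed the convex duality under regularity assumptions on the constraint sets. Dubovitskii and Milyutin obtained necessary conditions for nonregular mixed constraints with bounded controls; see \cite{Dm}. In \eqref{eq:dae} the algebraic variables are only square-integrable and their coefficients may change rank. As a result, the constraint obtained by freezing the coefficients at time $t$ need not be the one that the solutions obey.

\medskip
In this paper we identify the constraint that they do obey, a convex set $D(t)$ of locally consistent states, and prove the duality with impulses priced by the support function of $D(t)$ (Theorem~\ref{t:1}). We assume that the bounds admit a ball around zero and that $f$ enters every algebraic equation. Both conditions hold in \cite{Zhuk}, whose theorem is a special case. No rank or continuity condition is placed on $C$ or $H$. The dual minimum is attained and gives an affine estimate that is minimax among all estimates.

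For a fixed compact $\Gamma$ and continuous $B$ we then find the exact condition on the modulus of continuity of $C$ under which one may simply read \eqref{eq:adj0} in measures (Proposition~\ref{p:meas}). We also treat stationary DAEs with arbitrary $B$ (Corollary~\ref{c:stat}), a regularized form of the duality (Proposition~\ref{p:tikh}), and estimation of the whole observable part of the state (Corollary~\ref{c:vec}). We do not construct a finite-dimensional recursive filter.

\medskip
\emph{Notation}: $\LL_q$ and $\mathbb H^1$ are the Lebesgue and Sobolev spaces of vector functions on $[t_0,T]$, and integrals without limits are over this closed interval. For a matrix $F$, the symbols $F'$, $F^+$, $\mathcal R(F)$, $\mathcal N(F)$ stand for its transpose, pseudoinverse, range and kernel. We put $P=F^+F$ and $\Pi=I-FF^+$; these are the orthogonal projectors onto $\mathcal R(F')$ and $\mathcal N(F')$. We write $\|h\|_R^2=\int\ip{Rh}{h}dt$, and $c(D,\cdot)$ for the support function of $D$. For $G\subset\LL_2$ and $a\in\LL_1$, $c(G,a)$ is the supremum of $\int\ip af dt$ over those $f\in G$ for which $\ip af$ is integrable. Measures are finite vector Borel measures on $[t_0,T]$. If $\theta=d\mu/d|\mu|$, then $\int c(D(t),d\mu)$ means $\int c(D(t),\theta(t))\,d|\mu|$.

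\section{Minimax estimation for DAEs under amplitude bounds}
In \eqref{eq:dae} let $x(t)\in\R^n$, $f(t)\in\R^k$, $y(t)\in\R^p$ and $F\in\R^{m\times n}$, and let $C,B,H$ be bounded and measurable. As in \cite{Zhuk}, a pair $(x,f)$ of $\LL_2$ functions is a \emph{solution} if $Fx\in\mathbb H^1$, $Fx(t_0)=0$, and the differential equation holds almost everywhere (a.e.). We call $x$ \emph{admissible} if $(x,f)$ is a solution for some $f\in G$.

The noise ranges over the class $W$ of all $\LL_2$-valued random elements with
\[
E\eta=0,\qquad E\|\eta\|_R^2\le1 .
\]
Here $R(t)=R'(t)>0$, and $R,R^{-1}$ are bounded and measurable. We use two assumptions.
\begin{itemize}
\item[(A1)] $G=\{f\in G_0: f(t)\in\Gamma(t)\text{ a.e.}\}$, where $G_0$ is a convex neighbourhood of $0$ in $\LL_2$, and the sets $\Gamma(t)\subset\R^k$ are convex and contain a common ball $\{|f|\le r\}$, $r>0$.
\item[(A2)] There is $\delta>0$ such that $|B'(t)\zeta|\ge\delta|\zeta|$ for a.e.\ $t$ and all $\zeta\in\mathcal N(F')$.
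\end{itemize}

\begin{rem}
The sets in (A1) need not be bounded or symmetric. Condition (A2) holds if $B=I$, and also if $F=I$. A convex constraint $N(t)x(t)\in\Gamma_1(t)$, with $N$ bounded and $\Gamma_1$ as in (A1), is an extra algebraic equation with its own input. The uncertain initial state of \cite{Zhuk10b} is obtained by prefixing a time interval on which $C=0$, $H=0$, $B=I$, and letting $G_0$ bound the integral of $f$ over it.
\end{rem}

\begin{defn}
An estimate is a Borel function $\varphi:\LL_2\to\R$. The \emph{$\ell$-error} is
\[
\hat\sigma(T,\ell)=\inf_\varphi\ \sup_{x\text{ admissible},\ \eta\in W}E\bigl[\ip{\ell}{Fx(T)}-\varphi(Hx+\eta)\bigr]^2 .
\]
An estimate attaining the infimum is \emph{minimax}. The \emph{minimax observable subspace} is $\mathcal L(T)=\{\ell\in\R^m:\hat\sigma(T,\ell)<\infty\}$.
\end{defn}

\subsection{Generalized Kalman Duality Principle}
We first describe the values of $Fx$ that are compatible with the algebraic equations and the amplitude bound.

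\begin{defn}
A vector $\xi\in\mathcal R(F)$ is \emph{consistent near $t$} if, on some neighbourhood of $t$ in $[t_0,T]$, there are square-integrable $\tilde x,\tilde f$ such that for a.e.\ $s$
\begin{equation}\label{eq:cons}
F\tilde x(s)=\xi,\qquad \Pi\bigl(C(s)\tilde x(s)+B(s)\tilde f(s)\bigr)=0,\qquad \tilde f(s)\in\Gamma(s).
\end{equation}
The closure of the set of these vectors is denoted by $D(t)$.
\end{defn}

No differential equation is involved in \eqref{eq:cons}. The set $D(t)$ is convex and contains $0$. A vector consistent near $t$ is consistent near all nearby times, so $c(D(t),\theta)$ is lower semicontinuous in $(t,\theta)$.

Given $\ell\in\R^m$ and $u\in\LL_2$, the \emph{adjoint DAE with impulses} is
\begin{equation}\label{eq:adj}
F'z(t)=F'\ell+\int_t^T(C'z-H'u)\,ds-F'\mu([t,T])\quad\text{for a.e. }t .
\end{equation}
The unknowns are $z\in\LL_1$ and a measure $\mu$ with values in $\mathcal R(F)$. For $\mu=0$ this is \eqref{eq:adj0}. With $\inf\varnothing=+\infty$, put
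\begin{equation}\label{eq:cost}
\mathcal I(\ell,u)=\inf\Bigl\{c(G,B'z)+\int c(D(t),d\mu):\ (z,\mu)\text{ solves }\eqref{eq:adj}\Bigr\}.
\end{equation}
The corresponding primal quantity is the largest bias,
\[
\beta(\ell,u)=\sup_{x\text{ admissible}}\lambda(x),\qquad 
\lambda(x)=\ip{\ell}{Fx(T)}-\int\ip{u}{Hx}dt .
\]

\begin{thm}[Kalman duality with impulses]\label{t:1}
Assume (A1) and (A2). Then $\beta(\ell,u)=\mathcal I(\ell,u)$ for all $\ell,u$, and the infimum in \eqref{eq:cost} is attained when it is finite. Moreover,
\begin{equation}\label{eq:main}
\hat\sigma(T,\ell)=\min_{u\in\LL_2}\Bigl\{\tfrac14\bigl[\mathcal I(\ell,u)+\mathcal I(-\ell,-u)\bigr]^2+\|u\|_{R^{-1}}^2\Bigr\}.
\end{equation}
Thus the $\ell$-error is finite iff, for some $u$, equation \eqref{eq:adj} is solvable at finite cost for both $(\ell,u)$ and $(-\ell,-u)$. In this case the minimizer $\hat u$ is unique, and
\begin{equation}\label{eq:est}
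\hat\varphi(y)=\int\ip{\hat u}{y}dt+\tfrac12\bigl[\mathcal I(\ell,\hat u)-\mathcal I(-\ell,-\hat u)\bigr]
\end{equation}
is minimax among all estimates.
\end{thm}

If $G_0$ and the sets $\Gamma(t)$ are symmetric, the two costs coincide and $\hat\varphi$ is linear. In the setting of \cite{Zhuk} we have $B=I$, $\Gamma(t)=\R^m$ and $G_0=\{\|f\|_Q\le1\}$. Then $D(t)=\mathcal R(F)$, so a finite cost forces $\mu=0$ and $z\in\LL_2$. Formula \eqref{eq:main} becomes the minimum of $\|z\|_{Q^{-1}}^2+\|u\|_{R^{-1}}^2$ subject to \eqref{eq:adj0}, which is \cite[Theorem 1]{Zhuk}.

The proof uses two lemmas. The first follows the method of hardest one-dimensional subproblems \cite{Don}. Its lower bound uses a finitely supported noise, as in optimal recovery from random data \cite{Kri,Osi}. It needs only that the admissible trajectories form a convex set containing $0$.

\begin{lem}\label{l:est}
Let $M$ be the set of half-differences $(x_+-x_-)/2$ of admissible trajectories, and let $b(u)=\frac12[\beta(\ell,u)+\beta(-\ell,-u)]$. Then
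\[
\hat\sigma(T,\ell)=\sup_{x\in M}\frac{\ip{\ell}{Fx(T)}^2}{1+\|Hx\|_R^2}=\min_u\bigl\{b(u)^2+\|u\|^2_{R^{-1}}\bigr\}.
\]
If this value is finite, the minimizer is unique, and \eqref{eq:est} with $\beta$ in place of $\mathcal I$ is minimax.
\end{lem}

\begin{proof}
Denote the supremum by $S$. Suppose $b(u)<\infty$. The estimate $\int\ip uy dt+\frac12[\beta(\ell,u)-\beta(-\ell,-u)]$ has absolute bias at most $b(u)$ and variance at most $\|u\|_{R^{-1}}^2$. Hence $\hat\sigma\le b(u)^2+\|u\|^2_{R^{-1}}$ for every $u$.

Next take admissible $x_\pm$ and put $x=(x_+-x_-)/2$, $h=Hx$, $\bar h=H(x_++x_-)/2$. If $h=0$, the choice $\eta=0$ gives $\hat\sigma\ge\ip{\ell}{Fx(T)}^2$. Otherwise let $\rho=(1+\|h\|_R^{-2})^{1/2}$. When the trajectory is $x_s$, $s=\pm1$, let $y=\bar h+s\rho h$ with probability $(1+1/\rho)/2$, and $y=\bar h-s\rho h$ otherwise. The noise $y-Hx_s$ has zero mean and mean energy $(\rho^2-1)\|h\|_R^2=1$. If $s$ is a uniform random sign, its variance given $y$ is $1-\rho^{-2}=(1+\|h\|_R^2)^{-1}$. So every estimate has average squared error at least $\ip{\ell}{Fx(T)}^2/(1+\|h\|_R^2)$. Hence $\hat\sigma\ge S$.

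Finally let $S<\infty$, and let $|\cdot|_M$ be the Minkowski seminorm of the symmetric convex set $M$ on its span $X$. By homogeneity,
\[
|\ip{\ell}{Fx(T)}|\le\sqrt S\,\bigl(|x|_M^2+\|Hx\|_R^2\bigr)^{1/2},\qquad x\in X.
\]
By the Hahn--Banach theorem, $(x,Hx)\mapsto\ip{\ell}{Fx(T)}$ extends to a linear functional on $X\times\LL_2$ with
\[
\Phi(x)+\int\ip uh dt\le\sqrt S\,\bigl(|x|_M^2+\|h\|_R^2\bigr)^{1/2}.
\]
Varying $x$ and $h$ independently gives $(\sup_M\Phi)^2+\|u\|_{R^{-1}}^2\le S$. Here $\Phi=\lambda$, so $\sup_M\Phi=b(u)$. This closes the chain of inequalities. Uniqueness follows from strict convexity.
\end{proof}

By (A2), the matrix $J(t)=(\Pi B(t))^+$ is bounded and measurable, and
\begin{equation}\label{eq:J}
\Pi BJ=\Pi,\qquad J\Pi=J,\qquad JF=0,\qquad JBJ=J .
\end{equation}
Put $K=JCF^+$. Let $\mathcal K$ be the set of continuous $\xi:[t_0,T]\to\mathcal R(F)$ for which some $\tilde x,\tilde f\in\LL_2$ satisfy \eqref{eq:cons} a.e.\ on $[t_0,T]$, with $\xi(s)$ in place of $\xi$. Part (b) of the next lemma adapts a partition of unity argument from the theory of integral functionals \cite{R71,BV}.

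\begin{lem}\label{l:D}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] If $x$ is admissible, then $Fx(t)\in D(t)$ for every $t$.
\item[(b)] For every measure $\mu$ with values in $\mathcal R(F)$,
\[
\int c(D(t),d\mu)\le\sup_{\xi\in\mathcal K}\int\ip{\xi}{d\mu}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Fix $t$ and $\alpha\in(0,1)$. Put $\Delta(s)=\alpha(Fx(t)-Fx(s))$ and
\[
\tilde x=\alpha x+F^+\Delta,\qquad \tilde f=\alpha f-K\Delta .
\]
Then $F\tilde x=\alpha Fx(t)$, and $\Pi(C\tilde x+B\tilde f)=0$ by \eqref{eq:J}. Near $t$ we have $|K\Delta|\le(1-\alpha)r$, so $\tilde f(s)\in\Gamma(s)$. Thus $\alpha Fx(t)$ is consistent near $t$. Now let $\alpha\to1$.

(b) Let $\theta=d\mu/d|\mu|$, and let $a$ be a number smaller than the left side. By Lusin's theorem there is a compact set $A$ on which $\theta$ is continuous and $\int_Ac(D(t),\theta(t))\,d|\mu|>a$. The integrand is nonnegative and lower semicontinuous on $A$. So it strictly exceeds some continuous function $h$ on $A$ with $\int_Ah\,d|\mu|>a$.

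By compactness, $A$ is covered by finitely many relatively open intervals $O_i$ with the following property. On $O_i$, \eqref{eq:cons} holds for a vector $\xi_i$ and square-integrable $\tilde x_i,\tilde f_i$, and $\ip{\xi_i}{\theta}>h$ on $O_i\cap A$. Take an open set $O\supset A$ and continuous functions $\chi_i\ge0$, supported in $O_i\cap O$, with $\sum\chi_i\le1$ everywhere and $\sum\chi_i=1$ on $A$. Since $\Gamma(t)$ is convex and contains $0$, the pair $\sum\chi_i(\tilde x_i,\tilde f_i)$ shows that $\xi=\sum\chi_i\xi_i$ lies in $\mathcal K$. Also
\[
\int\ip{\xi}{d\mu}\ge\int_Ah\,d|\mu|-|\mu|(O\setminus A)\max_i|\xi_i| ,
\]
which exceeds $a$ when $O$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
By Lemma~\ref{l:est} it suffices to prove that $\beta(\ell,u)=\mathcal I(\ell,u)$, with attainment.

\emph{Step 1: $\beta\le\mathcal I$.} For $z\in\LL_1$ put $q=C'z-H'u$. Equation \eqref{eq:adj} is equivalent to $(I-P)q=0$ a.e.\ together with
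\begin{equation}\label{eq:proj}
F'z(t)=F'\ell+P\int_t^Tq\,ds-F'\mu([t,T]) .
\end{equation}
Assume only \eqref{eq:proj}, and let $(x,f)$ be a solution. Then $Px=F^+Fx\in\mathbb H^1$, $Px(t_0)=0$, and a.e.
\[
\ip{B'z}{f}+\ip{(I-P)q}{x}=\ip{F'z}{(Px)_t}-\ip{q}{Px}-\ip{u}{Hx}.
\]
The right side is integrable, because $F'z$ and $Px$ are bounded. Inserting \eqref{eq:proj} and applying Fubini's theorem, we obtain
\begin{equation}\label{eq:green}
\lambda(x)=\int\bigl[\ip{B'z}{f}+\ip{(I-P)q}{x}\bigr]dt+\int\ip{Fx}{d\mu}.
\end{equation}
If \eqref{eq:adj} holds and $f\in G$, then \eqref{eq:green} and Lemma~\ref{l:D}(a) bound $\lambda(x)$ by the cost in \eqref{eq:cost}.

It remains to find a solution of \eqref{eq:adj} of cost at most $\beta=\beta(\ell,u)$ when $\beta<\infty$.

\emph{Step 2: a parametrization of the solutions.} Take $v,w\in\LL_2$ with $v(t)\in\mathcal N(F)$ and $w(t)\in\R^k$. Solve the linear ordinary differential equation
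\[
\dot\xi=(I-BJ)\bigl(C(F^+\xi+v)+Bw\bigr),\qquad \xi(t_0)=0,
\]
and put
\begin{equation}\label{eq:par}
x=F^+\xi+v,\qquad f=w-J(Cx+Bw).
\end{equation}
Since $\Pi(I-BJ)=0$, we have $\xi(t)\in\mathcal R(F)$. So $Fx=\xi$ and $(x,f)$ is a solution. The map $(v,w)\mapsto(x,f,Fx)$ is linear and continuous, with the $\LL_2$ norm on $v,w,x,f$ and the uniform norm on $Fx$. Bounded parameters give a bounded solution. Every solution $(x,f)$ arises from the parameters $((I-P)x,f)$.

\emph{Step 3: multipliers.} For $(e,e_0)\in\LL_\infty\times\LL_2$, let $\psi(e,e_0)$ be the supremum of $\lambda(x)$ over the solutions $(x,f)$ with $f+e_0\in G_0$ and $f(t)+e(t)\in\Gamma(t)$ a.e. This function is concave and $\psi(0,0)=\beta$. By (A1), the zero solution shows that $\psi\ge0$ near the origin. Hence $\psi$ has a continuous supergradient at the origin. That is, there are $\Lambda\in(\LL_\infty)^*$ and $g_0\in\LL_2$ such that
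\begin{equation}\label{eq:super}
\lambda(x)+\Lambda(\gamma-f)+\int\ip{g_0}{f_0-f}dt\le\beta
\end{equation}
whenever $(x,f)$ is a solution, $f_0\in G_0$, $\gamma(t)\in\Gamma(t)$ a.e.\ and $\gamma-f\in\LL_\infty$.

By the Yosida--Hewitt theorem \cite{YH}, $\Lambda(e)=\int\ip ge dt+\Lambda_s(e)$, where $g\in\LL_1$ and $\Lambda_s$ is singular. This means that there are measurable sets $E_j$, with Lebesgue measure tending to $0$, such that for each $j$ the value $\Lambda_s(e)$ depends only on the restriction of $e$ to $E_j$. By the Riesz theorem, define a measure $\mu$ with values in $\mathcal R(F)$ by
\[
\int\ip{\xi}{d\mu}=-\Lambda_s(K\xi)\qquad\text{for continuous }\xi:[t_0,T]\to\mathcal R(F).
\]

\emph{Step 4: separating the singular part.} Choose independently
\begin{itemize}
\item a bounded solution $(x,f)$ and an element $f_0\in G_0$;
\item a bounded measurable $\gamma$ with $\gamma(t)\in\Gamma(t)$ a.e.;
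\item a function $\xi\in\mathcal K$, with its pair $(\tilde x,\tilde f)$.
\end{itemize}
Let $(x_j,f_j)$ be the solution \eqref{eq:par} whose parameters are $((I-P)x,f)$ outside $E_j$ and $((I-P)\tilde x,\tilde f)$ on $E_j$. Let $\gamma_j$ equal $\gamma$ outside $E_j$ and $\tilde f$ on $E_j$.

Since $\tilde x$ and $\tilde f$ are square-integrable, the parameters converge in $\LL_2$ to those of $(x,f)$. So $x_j\to x$ and $f_j\to f$ in $\LL_2$, and $Fx_j\to Fx$ uniformly. From \eqref{eq:par} and $J(Cx+Bf)=J(C\tilde x+B\tilde f)=0$ we get
\[
\gamma_j-f_j=\begin{cases}\gamma-f+K(Fx_j-Fx)&\text{outside }E_j,\\ K(Fx_j-\xi)&\text{on }E_j.\end{cases}
\]
These functions are bounded uniformly in $j$, even if $\tilde x$ and $\tilde f$ are unbounded. Therefore \eqref{eq:super} applies to $(x_j,f_j,\gamma_j)$, and
\begin{gather*}
\int\ip{g}{\gamma_j-f_j}dt\to\int\ip{g}{\gamma-f}dt,\\
\Lambda_s(\gamma_j-f_j)=\Lambda_s\bigl(K(Fx_j-\xi)\bigr)\to\int\ip{\xi-Fx}{d\mu}.
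\end{gather*}
With $a=g+g_0$, the limit of \eqref{eq:super} is
\begin{multline*}
\Bigl[\lambda(x)-\int\ip af dt-\int\ip{Fx}{d\mu}\Bigr]\\
+\Bigl[\int\ip g\gamma dt+\int\ip{g_0}{f_0}dt+\int\ip{\xi}{d\mu}\Bigr]\le\beta .
\end{multline*}
The first bracket is linear and bounded above on the space of bounded solutions, so it vanishes:
\begin{equation}\label{eq:lin}
\lambda(x)=\int\ip af dt+\int\ip{Fx}{d\mu}\qquad\text{for all bounded solutions}.
\end{equation}
Hence the second bracket is always at most $\beta$.

Take $f_0\in G$ with $\ip{a}{f_0}$ integrable. Then $\ip{g}{f_0}$ is integrable too. Choose $\gamma=f_0\mathbf 1_{\{|f_0|\le N\}}$ and let $N\to\infty$. Taking suprema over $f_0$ and $\xi$ and using Lemma~\ref{l:D}(b), we obtain
\begin{equation}\label{eq:bound}
c(G,a)+\int c(D(t),d\mu)\le\beta .
\end{equation}

\emph{Step 5: the adjoint state.} Put $z=(I-BJ)'\pi+J'a$, where $\pi$ solves
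\[
\pi(t)=\ell-\mu([t,T])+(F^+)'\int_t^T(C'z-H'u)\,ds .
\]
This is a linear Volterra equation for $\pi$ with bounded kernel and bounded free term. So $\pi$ exists and is bounded, and $z\in\LL_1$. By \eqref{eq:J}, $F'z=F'\pi$, so \eqref{eq:proj} holds. Also by \eqref{eq:J}, $J'(B'z-a)=0$.

Apply \eqref{eq:green} and \eqref{eq:lin} to the solution \eqref{eq:par} with bounded parameters $v,w$, and subtract. This gives
\[
\int\bigl[\ip{B'z-a}{w}+\ip{(I-P)q}{v}\bigr]dt=0 .
\]
As $v$ and $w$ are arbitrary, $B'z=a$ and $(I-P)q=0$. Thus $(z,\mu)$ solves \eqref{eq:adj}, and by \eqref{eq:bound} its cost is at most $\beta$.
\end{proof}

\subsection{Forms of the dual problem and estimation algorithms}
It is natural to ask whether $\mu$ can be absorbed into $z$. We call an $\R^m$-valued measure $Z$ a \emph{measure solution} of \eqref{eq:adj0} if $F'Z$ is absolutely continuous with density
\begin{equation}\label{eq:madj}
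\pi(t)=F'\ell+\int_{[t,T]}C'\,dZ-\int_t^TH'u\,ds .
\end{equation}
A \emph{modulus} is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

\begin{prop}[the adjoint DAE in measures]\label{p:meas}
Let $G=\{f\in\LL_2:f(t)\in\Gamma\text{ a.e.}\}$, where $\Gamma$ is a compact convex neighbourhood of $0$. Let $B$ be continuous and satisfy (A2). Let $|C(t)-C(s)|\le\omega(|t-s|)$ for a modulus $\omega$. If
\begin{equation}\label{eq:osg}
\int_0^1\omega(s)^{-2}ds=\infty,
\end{equation}
then $\mathcal I(\ell,u)$ is the minimum of $\int c(\Gamma,B'dZ)$ over the measure solutions $Z$. In particular, the $\ell$-error is finite iff \eqref{eq:adj0} has a measure solution for some $u\in\LL_2$.

For every modulus violating \eqref{eq:osg}, there is a system satisfying the other hypotheses that has a measure solution and an infinite $\ell$-error.
\end{prop}

For $\omega(s)=s^\alpha$, $0<\alpha\le1$, condition \eqref{eq:osg} reads $\alpha\ge1/2$.

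\begin{proof}
Fix $t$, and consider the set obtained by freezing the coefficients:
\[
D^*(t)=\{Fx:\ x\in\R^n,\ \Pi(C(t)x+B(t)f)=0\text{ for some }f\in\Gamma\}.
\]
We claim that its closure is $D(t)$. Let $(x,f)$ be as in this definition and let $\alpha\in(0,1)$. By continuity, the functions $\tilde x=\alpha x$ and $\tilde f(s)=\alpha f-\alpha J(s)(C(s)x+B(s)f)$ satisfy \eqref{eq:cons} near $t$ with $\xi=\alpha Fx$. So $D^*(t)\subset D(t)$.

Conversely, let \eqref{eq:cons} hold near $t$. There are points $s_j\to t$ at which it holds and $\omega(|s_j-t|)\,|\tilde x(s_j)|\to0$. Otherwise we would have $|\tilde x(s)|\ge\varepsilon/\omega(|s-t|)$ a.e.\ near $t$ for some $\varepsilon>0$, and by \eqref{eq:osg} $\tilde x$ would not be square-integrable. Passing to a subsequence, $\tilde f(s_j)\to f\in\Gamma$. Then $\Pi(C(t)\tilde x(s_j)+B(t)f)\to0$. The affine set $\{\Pi C(t)x:Fx=\xi\}$ is closed, so it contains $-\Pi B(t)f$. Thus $\xi\in D^*(t)$, and the claim follows.

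By (A2), $\Pi B(t)\Gamma$ is a neighbourhood of $0$ in $\mathcal N(F')$. So finite-dimensional Lagrange duality gives
\begin{equation}\label{eq:fd}
c(D(t),\theta)=\min\{c(\Gamma,B'(t)\zeta):\ F'\zeta=0,\ C'(t)\zeta=-F'\theta\},
\end{equation}
where the minimum of the empty set is $+\infty$.

Let $(z,\mu)$ solve \eqref{eq:adj} at finite cost, and let $\theta=d\mu/d|\mu|$. The minimizers in \eqref{eq:fd} form a multifunction of $t$ with Borel graph, so there is a $|\mu|$-measurable selection $\zeta(t)$. It is $|\mu|$-integrable, because $c(\Gamma,B'\zeta)\ge r\delta|\zeta|$. Then $dZ=z\,dt+\zeta\,d|\mu|$ is a measure solution. Since $c(G,B'z)=\int c(\Gamma,B'z)dt$ and $c(\Gamma,\cdot)$ is sublinear, $Z$ costs no more than $(z,\mu)$.

Conversely, let $Z$ be a measure solution. An atom at $t_0$ can be discarded without raising the cost. Write $dZ=z\,dt+\zeta\,d\kappa$ with $\kappa\ge0$ singular. Since $F'Z$ is absolutely continuous, $F'\zeta=0$ $\kappa$-a.e. Since $\pi(t)\in\mathcal R(F')$ a.e., the singular part of \eqref{eq:madj} gives $C'\zeta\in\mathcal R(F')$ $\kappa$-a.e. Put $d\mu=-(F^+)'C'\zeta\,d\kappa$. Then $(z,\mu)$ solves \eqref{eq:adj}, and by \eqref{eq:fd} it costs no more than $Z$.

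As $\Gamma$ is bounded, both $Z$ and $-Z$ always have finite cost. This gives the finiteness criterion. The last assertion is proved in Subsection~\ref{s:ex}.
\end{proof}

Stationary DAEs may contain exact algebraic equations of any index. We remove them by the standard augmented Wong sequence \cite{BR}. Let $\mathcal L_2(T)$ be the observable subspace of \cite{Zhuk}, that is, the set of $\ell$ for which \eqref{eq:adj0} has a square-integrable solution $(z,u)$.

\begin{cor}[stationary DAEs]\label{c:stat}
Let $C$ and $B$ be constant.
\begin{itemize}
\item[(a)] Assume (A1) only. Let $V$ be the limit of the decreasing sequence $V_0=\R^n$, $V_{j+1}=\{x:Cx\in FV_j+\mathcal R(B)\}$, and let $Y=FV+\mathcal R(B)$. Then Theorem~\ref{t:1} holds with $\R^n,\R^m$ replaced by $V,Y$ and $\ell$ replaced by its orthogonal projection onto $Y$.
\item[(b)] If $H$ is also constant, (A2) holds, and $G$ is as in Proposition~\ref{p:meas}, then
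\[
\mathcal L(T)=\mathcal L_2(T)+\{\ell:\ F'\ell\in C'\mathcal N(F')\}.
\]
\end{itemize}
\end{cor}

\begin{proof}
(a) If a solution has $x(t)\in V_j$ a.e., then $(Fx)_t\in FV_j$ a.e., so $x(t)\in V_{j+1}$ a.e. Hence all solutions take values in $V$. Also $CV\subset Y$. The restricted system therefore has the same solutions, and it satisfies (A2) by the definition of $Y$.

(b) We use the criterion of Proposition~\ref{p:meas}. If $F'\ell=-C'\zeta$ and $F'\zeta=0$, then the point mass $\zeta$ at $T$ is a measure solution with $u=0$. This proves the inclusion $\supset$.

For the converse, let $U_\tau$ be the space of end values $F'z(\tau)$ of square-integrable solutions $(z,u)$ of $(F'z)_t=-C'z+H'u$ on $[0,\tau]$. These spaces decrease as $\tau$ grows, so they coincide for $\tau\le2\tau_0$, for some $\tau_0>0$. An initial piece of length $\tau_0$ of any solution can then be replaced by one of length $2\tau_0$. Hence $U_\tau=F'\mathcal L_2(T)$ for all $\tau>0$.

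Let $Z$ be a measure solution. Mollifying $(Z,u)$ gives smooth solutions on interior subintervals, so $\pi(t)\in F'\mathcal L_2(T)$ for a.e.\ $t$. Letting $t\uparrow T$ in \eqref{eq:madj} gives $F'\ell+C'Z(\{T\})\in F'\mathcal L_2(T)$. Since $F'Z(\{T\})=0$, the inclusion $\subset$ follows.
\end{proof}

The Tikhonov regularization used in \cite{Zhuk} lets one compute $\hat\sigma$ and $\hat u$ without handling measures. For $z\in\mathbb H^1$ and $u\in\LL_2$ put
\begin{multline*}
T_\varepsilon(z,u)=c(G,B'z)^2+\|u\|^2_{R^{-1}}\\
+\frac1\varepsilon\Bigl(|z(T)-\ell|^2+\int|F'z_t+C'z-H'u|^2dt\Bigr).
\end{multline*}

\begin{prop}[regularized duality]\label{p:tikh}
Let $G\subset\LL_2$ be nonempty, closed, bounded, convex and symmetric. Conditions (A1) and (A2) are not assumed. Then $\inf T_\varepsilon\to\hat\sigma(T,\ell)$ as $\varepsilon\downarrow0$. If the limit is finite and $T_\varepsilon(z_\varepsilon,u_\varepsilon)\le\inf T_\varepsilon+\varepsilon$, then $u_\varepsilon$ converges in $\LL_2$ to the minimizer $\hat u$ of Lemma~\ref{l:est}.
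\end{prop}

\begin{proof}
By symmetry, $b(u)=\beta(\ell,u)$. A pair $(x,f)$ of $\LL_2$ functions is a solution with $Fx(T)=\xi$ iff
\begin{equation}\label{eq:weak}
\ip{z(T)}{\xi}-\int\ip{F'z_t+C'z}{x}dt=\int\ip{B'z}{f}dt\quad\text{for all }z\in\mathbb H^1 .
\end{equation}
Suppose $\hat\sigma<\infty$ and let $b_1>b(\hat u)$. We claim that $(\ell,H'\hat u)$ lies in the closure of the convex set
\[
\{(z(T),F'z_t+C'z):\ z\in\mathbb H^1,\ c(G,B'z)\le b_1\}\subset\R^m\times\LL_2 .
\]
If not, separation and scaling give $(\xi,x)$ such that $\ip\ell\xi-\int\ip{\hat u}{Hx}dt>b_1$, while the left side of \eqref{eq:weak} is at most $c(G,B'z)$ for all $z$. By the Hahn--Banach theorem, \eqref{eq:weak} then holds for some $f\in G$. So $x$ is admissible and $b(\hat u)>b_1$, a contradiction. The claim shows that $\inf T_\varepsilon\le\hat\sigma$ for every $\varepsilon$.

Now let $T_\varepsilon(z_\varepsilon,u_\varepsilon)$ have a finite limit along a sequence $\varepsilon\to0$. The two penalized residuals tend to zero. Along a subsequence, $u_\varepsilon\to u$ weakly and $c(G,B'z_\varepsilon)\to b_2$. Passing to the limit in \eqref{eq:weak} gives $b(u)\le b_2$. By Lemma~\ref{l:est},
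\[
\hat\sigma\le b_2^2+\|u\|_{R^{-1}}^2\le\lim T_\varepsilon(z_\varepsilon,u_\varepsilon).
\]
This proves the first assertion. For the near-minimizers both inequalities are equalities. Hence $u=\hat u$ and the norms converge, so the convergence is strong.
\end{proof}

Under amplitude bounds $\hat u$ need not be linear in $\ell$. Nevertheless, all observable directions can be estimated together with a loss that does not depend on the dimension.

\begin{cor}[estimation on the observable subspace]\label{c:vec}
Assume (A1). Let $\mathcal L(T)\ne\{0\}$, let $P_{\mathcal L}$ be the orthogonal projector onto it, and let $S$ be the largest $\ell$-error over its unit vectors. There is a Lipschitz map $\varphi:\LL_2\to\mathcal L(T)$ such that
\[
E|P_{\mathcal L}Fx(T)-\varphi(Hx+\eta)|^2\le3S
\]
for all admissible $x$ and all $\eta\in W$. No Borel map has worst-case error below $S$.
\end{cor}

\begin{proof}
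By Lemma~\ref{l:est}, $\hat\sigma^{1/2}$ is a seminorm on $\mathcal L(T)$, so $S<\infty$. Choose a dense sequence $(g_i,h_i)$ among the pairs $(P_{\mathcal L}Fx(T),Hx)$ with $x$ admissible. The same lemma gives $|g_i-g_j|^2\le S(4+\|h_i-h_j\|_R^2)$.

Let $e_i$ be orthonormal vectors in an auxiliary Hilbert space. The map $(h_i,\sqrt2e_i)\mapsto g_i$ is $\sqrt S$-Lipschitz. By the Kirszbraun--Valentine theorem \cite{Val}, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Let $\varphi(y)$ be the value of the extension at $(y,0)$. Then $|g_i-\varphi(y)|^2\le S(2+\|y-h_i\|_R^2)$. By density this holds for all admissible pairs, and taking expectations gives the upper bound. The lower bound follows by projecting the error onto the worst direction.
\end{proof}

\subsection{Example: a non-causal non-stationary DAE}\label{s:ex}
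Let $\omega$ be a modulus and $h(t)=\max(t,0)^{1/4}$. On $[-1,1]$ consider
\begin{align*}
\dot x_1&=x_2+f_1,\qquad x_1(-1)=0,\\
0&=-x_1+\omega(|t|)x_3+f_2,\\
y&=h(t)x_2+\eta,
\end{align*}
with $|f_1(t)|\le1$, $|f_2(t)|\le1$ and $R=1$. We estimate $x_1(1)$, so $\ell=(1,0)'$. Here $B=I$,
\[
F=\begin{pmatrix}1&0&0\\0&0&0\end{pmatrix},\qquad
C=\begin{pmatrix}0&1&0\\-1&0&\omega(|t|)\end{pmatrix},\qquad H=(0,\ h,\ 0).
\]
All coefficients are continuous, and $C$ has modulus $\omega$. Identify $\mathcal R(F)$ with $\R$. Equation \eqref{eq:adj} says that a.e.
\begin{equation}\label{eq:ex}
z_2=0,\qquad z_1=hu,\qquad z_1(t)=1-\mu([t,1]).
\end{equation}
Since $h=0$ on $[-1,0]$, there is no solution with $\mu=0$. So \eqref{eq:adj0} has no integrable solution. Replacing the amplitude bounds by an ellipsoid as in \cite{Zhuk} therefore gives an infinite error.

For $t\ne0$ the algebraic equation can be solved for $x_3$, so $D(t)=\R$. Hence a measure of finite cost is concentrated at $0$. Every $\xi\in[-1,1]$ is consistent near $0$. A number $\xi$ with $|\xi|>1$ requires $|\tilde x_3(s)|\ge(|\xi|-1)/\omega(|s|)$, and is consistent near $0$ iff $1/\omega$ is square-integrable near $0$.

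\emph{Suppose \eqref{eq:osg} holds}, as for $\omega(s)=s$. Then $D(0)=[-1,1]$. By \eqref{eq:ex}, a finite cost forces $\mu$ to be the unit mass $\delta_0$ at $0$, with $z_1=\mathbf 1_{(0,1]}$ and $u=t^{-1/4}$ on $(0,1]$. The cost is $\int|z_1|dt+1=2$. Theorem~\ref{t:1} gives
\[
\hat\varphi(y)=\int_0^1t^{-1/4}y(t)\,dt,\qquad \hat\sigma(1,\ell)=2^2+\int_0^1t^{-1/2}dt=6 .
\]
The algebraic equation carries information at the single instant $t=0$, and this makes the final state observable.

\emph{Suppose \eqref{eq:osg} fails}, as for $\omega(s)=s^\alpha$ with $\alpha<1/2$. Then $D(0)=\R$, no solution of \eqref{eq:ex} has finite cost, and every estimate has infinite worst-case error. Yet $Z=(\mathbf 1_{(0,1]}dt,\ \delta_0)'$ with $u=t^{-1/4}\mathbf 1_{(0,1]}$ is still a measure solution of \eqref{eq:adj0}, because $\omega(0)=0$. This proves the last assertion of Proposition~\ref{p:meas}. The frozen set $D^*(0)=[-1,1]$ is the same in both cases, so it cannot replace $D(0)$ in Theorem~\ref{t:1}.

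\begin{thebibliography}{99}
\bibitem{BR} T. Berger and T. Reis. Controllability of linear differential-algebraic systems: a survey. In \emph{Surveys in Differential-Algebraic Equations I}. Springer, 2013.
\bibitem{BV} G. Bouchitt\'e and M. Valadier. Integral representation of convex functionals on a space of measures. \emph{J. Funct. Anal.} 80 (1988), 398--420.
\bibitem{Dm} A. V. Dmitruk. On the development of Pontryagin's Maximum Principle in the works of A. Ya. Dubovitskii and A. A. Milyutin. \emph{Control Cybernet.} 38 (2009).
\bibitem{Don} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22 (1994), 238--270.
\bibitem{Good} G. C. Goodwin, J. A. De Don\'a, M. M. Seron and X. W. Zhuo. Lagrangian duality between constrained estimation and control. \emph{Automatica} 41 (2005), 935--944.
\bibitem{Kri} K. Yu. Krivosheev. On optimal recovery of values of linear operators from information known with a stochastic error. \emph{Sb. Math.} 212 (2021), 1588--1607.
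\bibitem{KV} A. B. Kurzhanski and I. V\'alyi. \emph{Ellipsoidal Calculus for Estimation and Control}. Birkh\"auser, 1997.
\bibitem{Mat} A. I. Matasov. \emph{Estimators for Uncertain Dynamic Systems}. Kluwer, 1998.
\bibitem{Nak} A. G. Nakonechnyi. A minimax estimate for functionals of the solutions of operator equations. \emph{Arch. Math. (Brno)} 14 (1978).
\bibitem{Osi} K. Yu. Osipenko. Optimal recovery of linear operators from information of random functions. arXiv:2405.11363, 2024.
\bibitem{PP} T. Pennanen and A.-P. Perkki\"o. Duality in convex problems of Bolza over functions of bounded variation. \emph{SIAM J. Control Optim.} 52 (2014), 1481--1498.
\bibitem{R71} R. T. Rockafellar. Integrals which are convex functionals, II. \emph{Pacific J. Math.} 39 (1971), 439--469.
\bibitem{R72} R. T. Rockafellar. State constraints in convex control problems of Bolza. \emph{SIAM J. Control} 10 (1972), 691--715.
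\bibitem{Val} F. A. Valentine. A Lipschitz condition preserving extension for a vector function. \emph{Amer. J. Math.} 67 (1945), 83--93.
\bibitem{YH} K. Yosida and E. Hewitt. Finitely additive measures. \emph{Trans. Amer. Math. Soc.} 72 (1952), 46--66.
\bibitem{Zhuk} S. M. Zhuk. Recursive set-membership state estimation for linear non-causal time-variant differential-algebraic equation with continuous time. arXiv:1002.4123, 2010.
\bibitem{Zhuk10b} S. M. Zhuk. Minimax state estimation for linear continuous differential-algebraic equations. arXiv:1005.3290, 2010.
\bibitem{Zhuk13} S. Zhuk. Kalman duality principle for a class of ill-posed minimax control problems with linear differential-algebraic constraints. \emph{Appl. Math. Optim.} 68 (2013), 289--309.
\bibitem{ZP13} S. Zhuk and M. Petreczky. Infinite horizon control and minimax observer design for linear DAEs. arXiv:1309.1235, 2013.
\bibitem{ZP16} S. Zhuk and M. Petreczky. Minimax observers for linear DAEs. arXiv:1608.08039, 2016.
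\end{thebibliography}
\end{document}
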